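# THE ENCODING CEILING: WHY GLOBAL FEATURES DO NOT REPLACE MEASUREMENT IN DEGREE-PRESERVING REWIRING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that a bounded-radius scorer cannot distinguish two edge swaps with different effects on conductance, and so incurs relative regret 1/2. It leaves out scorers with positional encodings, identifiers, attention or memory, and it leaves the corresponding separation for the spectral gap λ₂ open. We address both questions on $n$-vertex $d$-regular graphs, for every $d\ge3$. (1) Let a policy compute *any* embedding of the graph with $c\sqrt n$ bits per vertex and $cn$ global bits, and then choose among uniformly random swaps from the embeddings of their endpoints. On a suitable distribution of expanders, true-metric greedy reaches a conductance band in one step with probability at least $1-\eta$. Within any fixed horizon, the policy makes any progress at all with probability at most $\eta$. Here $\eta>0$ is arbitrary, so the relative regret approaches 1. (2) The same one-step separation holds for λ₂ against $cn^{1/4}$ bits per vertex. (3) Two locally indistinguishable swaps can produce spectral gaps that differ by a factor $\Theta(\sqrt n)$, and no two swaps can differ by more.

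## 1 INTRODUCTION

An amortized optimizer does its expensive work ahead of time so that individual decisions become cheap (Amos, 2023). In graph rewiring, a network typically encodes the current graph once, and a light head then scores candidate edits. Anonymous (2027) benchmark such policies on target-band graph generation. They find that none significantly beats random choice, while greedy evaluation of the true metrics does far better.

**The problem.** Their main theorem explains part of this outcome. For every $d\ge4$ and radius $\rho$, it gives a graph and two swaps with isomorphic $\rho$-neighborhoods, only one of which changes the conductance. The argument rests on symmetry, and one well-chosen bit per vertex breaks the tie. Their benchmarked policies receive spectral encodings of the whole graph, face random candidates, and act for many steps. We prove a lower bound that allows all three.

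**Policies limited only by embedding size.** We place no restriction on what an encoder sees or computes.

**Definition 1 (Amortized policy).** *A $(b,g)$-amortized policy consists of an encoder and a head, which share a random seed. At each step, before candidates are drawn, the encoder outputs a $b$-bit string for every vertex and one $g$-bit global string. These are arbitrary functions of the current graph, the target, the whole history and the seed. The head receives the step number, the target, the candidates, the strings of their endpoints and the global string. By an arbitrary rule, it selects one candidate or passes.*

This covers finite-precision message-passing networks and graph transformers of any depth. They may use Laplacian eigenvectors, random identifiers, recurrent memory and attention across candidates. A radius-$\rho$ scorer is a special case with $b=O(d^{\rho+1}\log n)$: each vertex stores the adjacency lists in its $\rho$-ball.

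**Contributions.**

1. **An architecture-independent ceiling for conductance** (Theorem 1), with uniform candidates, any fixed horizon, and relative regret arbitrarily close to 1.
2. **An architecture-independent ceiling for λ₂** (Theorem 2), which applies even to encoders that diagonalize the Laplacian.
3. **The sharp local separation for λ₂** (Theorem 3). It retains the earlier conductance separation, extends it to $d=3$, and replaces the open constant factor by $\Theta(\sqrt n)$.

## 2 RELATED WORK

**Locality bounds.** The closest result is Theorem 2 of Anonymous (2027), compared with ours in Table 1. Our Theorem 3 modifies their two-expander gadget. Earlier limits concern message passing (Loukas, 2020; Garg et al., 2020) and distributed conductance testing (Fichtenberger & Vasudev, 2017). Those arguments restrict how information travels through the graph, which Definition 1 does not.

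**Labels and sketches.** Hiding an $N\times N$ table so that $2N$ labels must reveal it is a standard idea. It underlies the $\Omega(\sqrt n)$ bound for distance labels in bounded-degree graphs (Gavoille et al., 2004) and bounds for simultaneous messages (Babai et al., 2003). Related arguments bound the size of cut sketches (Andoni et al., 2016) and retrieval embeddings (Shirzad et al., 2026). Lemma 3 is an average-case form of this idea. Our task is to build regular graphs in which the table governs almost all useful swaps.

**Cuts under two edge failures.** The structure of minimum $(s,t)$-cuts (Picard & Queyranne, 1980) supports oracles for two failures (Baswana et al., 2022). The space lower bound of Bhanja (2025) reads off a bipartite adjacency by failing one source edge and one sink edge. Our conductance construction has the same four-layer skeleton. In that skeleton alone, two source edges or two sink edges form a predictably good pair. We use the volume term of conductance and two scales of path length to suppress such pairs throughout an episode.

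**Spectral tools.** The proof of Theorem 2 uses random graph lifts (Amit & Linial, 2002), the rank-one secular equation (Golub, 1973), and the elimination of equal-length edges familiar from metric graphs (von Below, 1985).

## 3 PROBLEM SETUP AND PROTOCOL

**Task.** Graphs are simple, connected and $d$-regular on $V=[n]$. Write $\partial S$ for the set of edges leaving $S$. The conductance is
$$h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{d\min(|S|,n-|S|)},$$
and $\lambda_2(G)$ is the second eigenvalue of the normalized Laplacian. A swap $s$ replaces oriented edges $(a,a'),(c,c')$ by $(a,c'),(c,a')$, giving $G\circ s$. It is *valid* if its four endpoints are distinct and the result is simple and connected. An invalid swap leaves $G$ unchanged. An episode succeeds if some graph it visits lies in the target band.

**Candidates.** Each vertex numbers its incident edges, so a *dart* in $V\times[d]$ names an oriented edge. New edges inherit the vacated numbers. A candidate is an ordered pair of darts. Each of $T$ steps draws a fresh *pool* of $K$ independent uniform candidates.

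**Reference method.** Greedy measures the metric after each candidate in the pool and applies the best. As in the earlier theorem, relative regret is one minus the ratio of the policy's success probability to greedy's.

Table 1: **Comparison of separations.** Throughout, $n$ is the total number of vertices and $\eta>0$ is arbitrary.

| | Anonymous (2027) | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|---|
| Metric | $h$ | $h$ | $\lambda_2$ | $h$ and $\lambda_2$ |
| Degree | $d\ge4$ | $d\ge3$ | $d\ge3$ | $d\ge3$ |
| Input per endpoint | $\rho$-ball | any $c\sqrt n$ bits | any $cn^{1/4}$ bits | $\rho$-ball |
| Candidates | chosen pair | uniform | uniform | chosen pair |
| Horizon | 1 | any fixed $T$ | 1 | 1 |
| Success, policy vs. greedy | $\frac12$ vs. 1 | $\eta$ vs. $1-\eta$ | $\eta$ vs. $1-\eta$ | $\frac12$ vs. 1 |
| Metric gap | $4/(dn)$, a factor 2 | $4/(dn)$ | factor $1+\Omega(n^{-1/2})$ | factors 2 and $\Theta(\sqrt n)$ |

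## 4 THE ENCODING CEILING

**Theorem 1 (Conductance; informal, see Appendix B).** *For every $d\ge3$, $T$ and $\eta>0$, there are a constant pool size and distributions on arbitrarily large $d$-regular expanders such that (i) with probability at least $1-\eta$, greedy lowers the conductance by $4/(dn)$ in its first step; (ii) with probability at least $1-\eta$, any given $(o(\sqrt n),o(n))$-amortized policy never gets below the initial conductance in $T$ steps.*

The graph stores a random table of side $\Theta(\sqrt n)$. Each row and each column owns a bundle of paths. A swap between a row bundle and a column bundle can help only if their common cell is zero, and short embeddings cannot locate the zeros. Row paths are short, so a pool rarely contains two of them in one candidate. A swap between two column bundles does not help, because every near-minimum cut through both is unbalanced.

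## 5 THE CEILING EXTENDS TO THE SPECTRAL GAP

### 5.1 Spectral encodings do not rank swaps

**Theorem 2 (Spectral gap; informal, see Appendix C).** *For every $d\ge3$ and $\eta>0$, there are a constant pool size, distributions on arbitrarily large $d$-regular graphs, and bands $\lambda_2\ge\lambda^\star$ that greedy enters in one step with probability at least $1-\eta$. Every $(o(n^{1/4}),o(\sqrt n))$-amortized policy does so with probability at most $\eta$.*

Here almost all edges lie in large expanders, which are joined by long paths. A random swap effectively merges two expanders. The resulting gain in $\lambda_2$ is slightly larger when the two were already joined by a path, and a hidden table decides which pairs are joined.

### 5.2 The local separation is exactly of order √n

**Theorem 3 (Local separation; informal, see Appendix D).** *For every $d\ge3$ and $\rho$, there are arbitrarily large $d$-regular graphs with two swaps whose marked $\rho$-balls are isomorphic. The first halves $h$ and divides $\lambda_2$ by $\Theta(\sqrt n)$. The second preserves $h$ and the order of $\lambda_2$. No two valid swaps of a graph separate $\lambda_2$ by more than a factor $O(\sqrt n)$.*

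We stretch two of the four bridges in the earlier gadget to length $\Theta(\sqrt n)$. A stretched bridge still contributes one edge to a cut, but it contributes almost nothing to $\lambda_2$.

## 6 DISCUSSION

**Can the size bounds be raised?** A global string of $O(n\log n)$ bits describes the whole graph, so the global bound in Theorem 1 is optimal up to a logarithm. On our distributions, the per-vertex bounds are optimal up to constants, since a vertex can store its row of the table. We do not know whether other distributions force longer embeddings. For distance labels in sparse graphs, $\Omega(\sqrt n)$ is likewise the best unconditional bound known (Kopelowitz et al., 2026).

**What escapes the ceiling?** Better training and more expressive encoders do not. A policy must use embeddings of polynomial size or consult the graph again after seeing its candidates. Greedy does the latter.

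## 7 LIMITATIONS

(1) The candidates are uniform, but the graph distributions are designed. We prove nothing about the Watts–Strogatz ensemble of the benchmark. (2) The metric gaps in Theorems 1 and 2 are polynomially small in relative terms. The large factor of Theorem 3 holds only against local scorers. (3) The pool size grows as $\eta$ shrinks, and Theorem 2 treats one step. (4) Heads supplied with global pairwise features, such as the resistance between two candidate edges, fall outside Definition 1.

## A BLOCKS, WIRES AND HIDDEN TABLES

**Notation.** Let $\mathcal E(f)=\sum_{uv\in E}(f_u-f_v)^2$. Let $\mu(G)$ be the second eigenvalue of the combinatorial Laplacian, so $\mu=d\lambda_2$ on $d$-regular graphs. The distance between two edges is the least distance between their endpoints.

We use two published facts.

* Fix $d\ge3$ and a radius. There is $\beta=\beta(d)\in(0,1]$ such that, with probability tending to 1, a random $d$-regular graph on an even number $M$ of vertices has three properties (Bollobás, 1988; 2001). It is 3-edge-connected. It has $|\partial U|\ge\beta|U|$ whenever $|U|\le M/2$. For all but $o(M)$ edges, the ball of the given radius induces a tree.
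* A graph of maximum degree at most $d$ and edge expansion $\iota$ has $\mu\ge\iota^2/(2d)$ (Mohar, 1989).

Below, $H$ is a graph as in the first fact. Put $D=2\lceil3/\beta\rceil$, and call a set of edges of $H$ *spread* if its pairwise distances are at least $D$. Greedy selection gives spread sets of every size up to $M/C_0$, where $C_0=C_0(d)$.

**Lemma 1 (Spread edges).** *If $|U|\le M/2$ and exactly $r$ edges of a spread set touch $U$, then $|\partial_HU|\ge3r$.*

*Proof.* Both sides are additive over the components of $H[U]$, so assume that $H[U]$ is connected. For $r\le1$, use 3-edge-connectivity. For $r\ge2$, choose an endpoint in $U$ of each of the $r$ edges. The balls of radius $D/2-1$ around these vertices in $H[U]$ are disjoint, and each has at least $D/2$ vertices. Hence $|\partial_HU|\ge\beta rD/2\ge3r$. □

**Construction (assemblies).** A *block* is $H-R$ with $R$ spread. Its *ports* are the $2|R|$ endpoints of $R$. Distances in a block are measured in $H$. By Lemma 1, a block has edge expansion at least $2\beta/3$, so it has $\mu\ge\gamma:=2\beta^2/(9d)$.

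A *bead* is $K_{d+1}$ minus an edge. A *wire of length $\ell$* joins two ports through a chain of $\ell$ beads. It uses $\ell+1$ further edges, called *links*, attached at the vertices of degree $d-1$. It has $(d+1)\ell$ *inner* vertices, and for $\ell=0$ it is a single link.

An *assembly* is a simple graph formed from blocks by matching all their ports with wires. It is $d$-regular. The *rounding* $\hat S$ of a vertex set $S$ moves each block wholly to a side that contains at least half of it. Inner vertices stay in place.

**Lemma 2 (Rounding).** *Let $R'$ be a set of block edges such that $R\cup R'$ is spread within each block. Then*
$$|\partial S|\ge|\partial\hat S|+\max\{\tfrac\beta3|S\triangle\hat S|,\ 3|R'\cap\partial S|\}.$$

*Proof.* Let $U$ be the set moved in one block. Suppose $r_1$ edges of $R$ have one endpoint in $U$, $r_2$ have two, and $r'$ edges of $R'$ touch $U$. The move removes $|\partial_HU|-r_1$ block edges from the cut and adds at most $r_1+2r_2$ links. The net decrease is at least $|\partial_HU|-2(r_1+r_2)$. By Lemma 1, this is at least $|\partial_HU|/3\ge\beta|U|/3$, and also at least $3r'$. Sum over the blocks. □

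Now let the initial graph depend on a uniform table $x\in\mathbb Z_q^{N\times N}$. Fix disjoint sets of darts $X_1,\dots,X_N$, all of one size, and $Y_1,\dots,Y_N$, all of one size. Fix also a map $\chi$ from pairs of darts to $\mathbb Z_q$. None of these may depend on $x$. A candidate is *typed* if its darts, in some order, are $e\in X_i$ and $f\in Y_j$. It is a *hit* if moreover $x_{ij}=\chi(e,f)$.

**Lemma 3 (Hidden table).** *At any given step, a $(b,g)$-amortized policy selects a hit with probability at most $1/q+K\sqrt B/N$, where $B=g+4b(N+K)$.*

*Proof.* Fix a position $p$ in the pool. Condition on the seed, the earlier pools, the other candidates, the event that candidate $p$ is typed, and the order of its darts. Generate candidate $p$ by drawing uniform representatives $e_i\in X_i$ and $f_j\in Y_j$ for all $i,j$, and then drawing a uniform cell $(i,j)$. Condition on the representatives too. The table and the cell remain uniform and independent, and the encoder's output is a function of $x$ alone.

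Let $\mathcal C$ be the set of cells for which the head would select position $p$. It is determined by the global string and the endpoint strings of the representatives and the other candidates. These total at most $B$ bits, so $\mathcal C$ belongs to a fixed family of at most $2^B$ sets.

The variables $\xi_{ij}=\mathbf 1[x_{ij}=\chi(e_i,f_j)]-1/q$ are independent and centered, with range of length 1. Hoeffding's lemma and Jensen's inequality give, for all $u>0$,
$$\mathbb E\sum_{(i,j)\in\mathcal C}\xi_{ij}\le\frac1u\ln\big(2^Be^{u^2N^2/8}\big).$$
Optimizing $u$ bounds this by $N\sqrt B$. Dividing by $N^2$ and removing the conditioning,
$$\Pr[p\text{ is selected and a hit}]\le\tfrac1q\Pr[p\text{ is selected and typed}]+\sqrt B/N.$$
Sum over $p$. □

## B CONDUCTANCE (FORMAL VERSION OF THEOREM 1)

**Construction (row–column gadget).** Fix $d,T,\eta$ and an integer $q\ge\max(16,4T/\eta)$. Let $M_0\ge C_0$ be a multiple of $d+1$. Let $\ell$ be a constant that is large in terms of these, and let $N\to\infty$ through multiples of $4q$. Put
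$$t=\frac N{4q},\quad M=M_0N,\quad w=(d+1)\ell,\quad w'=(d+1)\ell^2,$$
$$n=24Tw'N^2,\quad k=2N^2,\quad\theta=\frac{2k}n=\frac1{6Tw'}.$$
Take blocks $A_1,\dots,A_N,B_1,\dots,B_N$, each with $M$ vertices and $2N$ ports. Take two more blocks $P,Z$, each with $2N^2$ ports. Call cell $(i,j)$ *open* if $x_{ij}=0$ and *closed* otherwise. For each cell add four wires:

* a *row wire* of length $\ell$ from $P$ to $A_i$;
* a *column wire* of length $\ell^2$ from $B_j$ to $Z$;
* single links $A_iZ$ and $PB_j$ if the cell is open, or $A_iB_j$ and $PZ$ if it is closed.

All vertex names, edge numbers and port assignments are fixed in advance. The table decides only how the last four ports of each cell are paired. Define $|Z|$ by
$$n/2=|Z|+NM+N^2w'+2tM+tNw,\tag{1}$$
and give $P$ the remaining vertices. Both sizes are even and at least $8w'N^2\ge C_0N^2$, so these blocks exist. Call the resulting connected assembly $G_x$.

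Let $X_i$ consist of the darts of the row wires at $A_i$, and $Y_j$ of the darts of the column wires at $B_j$. Take $\chi=0$.

Call $S$ *separating* if $\hat S$ contains exactly one of $P,Z$. In that case we complement both sets if necessary so that $P\subseteq\hat S$, and put
$$I=\{i:A_i\not\subseteq\hat S\},\qquad J=\{j:B_j\subseteq\hat S\}.$$
A wire is *split* if its ends lie on different sides of $\hat S$. It is *broken* if it is not split but meets $\partial\hat S$. Let $v$ count the closed cells in $I\times J$, and let $y$ count the broken wires. In this appendix, $\partial$ always refers to $G_x$.

**Lemma 4 (Cuts).** *(a) If $S$ is separating and $R'$ is as in Lemma 2, then*
$$|\partial S|\ge k+2v+2y+\max\{\tfrac\beta3|S\triangle\hat S|,\ 3|R'\cap\partial S|\}.\tag{2}$$
*(b) If $S$ is not separating, then after at most $T$ valid swaps, at least $\theta\min(|S|,n-|S|)$ edges leave $S$.*

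*Proof.* (a) The wires of an open cell form the paths $PA_iZ$ and $PB_jZ$, so exactly two are split. Those of a closed cell form $PZ$ and $PA_iB_jZ$. Four of these are split if $(i,j)\in I\times J$, and two otherwise. Each split wire meets $\partial\hat S$. Each broken wire meets it at least twice, since a wire with its ends identified is 2-edge-connected. Now apply Lemma 2.

(b) After complementing, assume that $\hat S$ avoids $P$ and $Z$. Charge each inner vertex in $\hat S$ to its wire. Charge each block in $\hat S$ equally to its $N$ row or column wires. Every charged wire meets $\partial\hat S$ and receives at most $w'+M_0\le2w'$. By Lemma 2 and $3/\beta\le2w'$,
$$|S|\le2w'|\partial\hat S|+\tfrac3\beta(|\partial S|-|\partial\hat S|)\le2w'|\partial S|.$$
Valid swaps preserve connectivity. So the later cut of a nonempty proper $S$ has size at least $\max(1,|\partial S|-2T)\ge|\partial S|/(3T)\ge\theta|S|$. □

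Call $x$ *typical* if every column has at least $2t$ open cells and any two columns have at most $t/2$ common open rows. The respective means are $4t$ and $N/q^2\le t/4$. By Hoeffding's inequality and a union bound, $x$ is typical with probability $1-o(1)$.

**Lemma 5 (Improving swaps).** *For typical $x$, $h(G_x)=\theta/d$. Let $(i,j)$ be open, let $e$ be a link of a row wire at $A_i$, and let $f$ be a link of a column wire at $B_j$. Then some orientation of $(e,f)$ is a valid swap that gives conductance at most $\theta/d-4/(dn)$.*

*Proof.* Lemma 4 gives $h(G_x)\ge\theta/d$. Take $J=\{j\}$, and let $I\ni i$ consist of $2t$ open rows of column $j$. Place the blocks accordingly, and place each unsplit wire with its ends. Cut each split wire at one link, using $e$ and $f$ in their wires. This cut has $k$ edges.

By (1), the side containing $Z$ has $n/2-tNw-\zeta+\xi$ vertices. Here $\zeta=O(N)$ is a multiple of $d+1$ that counts $B_j$ and the inner vertices of its column wires on the side of $P$. The term $\xi$ counts the inner vertices of row wires on the side of $Z$. By moving the cuts in the other $2tN-1$ split row wires, we can make $\xi$ any multiple of $d+1$ in $[w,(2tN-1)w]$. Since $tN=\Theta(N^2)$, we may take $\xi=tNw+\zeta$. The cut is then a bisection, so $h(G_x)=\theta/d$.

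Orient $e$ and $f$ in opposite directions across it. The swap reduces the cut to $k-2$. No edge joins $e$ to $f$, so the result is simple. Both wires have parallel wires, so it is connected. □

Read all $2KT$ darts of an episode as edges of $G_x$. Call the pools *generic* if the following hold.

1. No sampled edge has an endpoint in a block within distance $D$ of a port.
2. No candidate has both edges in row wires.
3. No two sampled darts lie in the same $X_i$, in the same $Y_j$, or within distance $D$ in the same block.

There are $8N^2$ ports, and row wires contain an $O(1/\ell)$ fraction of the darts. Conditions 1 and 2 therefore fail with probability $O(KT/\ell^2)$, where the constant depends only on $d$. Condition 3 fails with probability $o(1)$. In generic pools the sampled edges are vertex-disjoint, so each dart still names its original edge when it is drawn.

**Lemma 6 (Only hits help).** *If $x$ is typical, the pools are generic, and no hit is selected, then every graph in the episode has conductance at least $\theta/d$.*

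*Proof.* Suppose that at some time fewer than $\theta\min(|S|,n-|S|)\le k$ edges leave $S$. By Lemma 4(b), $S$ is separating. A swap lowers a cut only if both removed edges cross it, and then by at most 2. Let $m\le T$ be the number of executed swaps with both edges in $\partial S$. Then
$$|\partial S|<k+2m.\tag{3}$$
Let $R'$ be the set of sampled block edges. Conditions 1 and 3 allow its use in (2). From (2) and (3), we get $v,y<T$ and $|S\triangle\hat S|\le6T/\beta$.

If $|J|\ge2$, typicality gives $|I|\le t/2+v\le t$. By (1),
$$n-|S|\le|Z|+NM+N^2w'+t(M+Nw)+Tw+6T/\beta=n/2-tM+O(1).$$
For large $N$ this gives $\theta(n-|S|)<k-2T$. But the cut of $S$ starts with at least $k$ edges and loses at most $2T$, a contradiction. Hence $|J|\le1$.

Consider one of the $m$ swaps. If it uses neither a block edge nor a broken wire, then both its edges lie in split row or column wires. They are not both row wires, by condition 2. They are not both column wires, by condition 3 and $|J|\le1$. So the swap belongs to a cell of $I\times J$, and this cell is closed because the swap is not a hit.

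By condition 3, distinct swaps use distinct block edges, wires and cells. Thus $m\le|R'\cap\partial S|+y+v$, and (2) contradicts (3). □

**Theorem 4 (Formal version of Theorem 1).** *Fix $d\ge3$, $T\ge1$ and $\eta\in(0,1)$. For every sufficiently large $K$ there are $c,h_0>0$ with the following property. For infinitely many $n$, there is a distribution on connected $d$-regular $n$-vertex graphs $G$ such that $h(G)=h_0$ with probability $1-o(1)$, and:*

*(i) with probability at least $1-\eta$, the first pool contains a swap $s$ with $h(G\circ s)\le h_0-4/(dn)$;*

*(ii) every $(c\sqrt n,cn)$-amortized policy visits a graph with $h<h_0$ within $T$ steps with probability at most $\eta$.*

*Proof.* Take $G_x$ with $x$ uniform, and put $h_0=\theta/d$. A typical table has at least $N^2/(2q)$ open cells. By Lemma 5, a uniform candidate is as in (i) with probability at least
$$\frac{N^2}{2q}\cdot\frac{N\ell\cdot N\ell^2}{(dn)^2}=\frac{c_1}\ell,\qquad c_1=c_1(d,T,q)>0.$$
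Choose $\ell=\lfloor c_1K/\ln(2/\eta)\rfloor$. The first pool then lacks such a candidate with probability at most $\eta/2+o(1)$, which proves (i).

With this $\ell$ and large $K$, the pools fail to be generic with probability at most $\eta/4+o(1)$. Since $n/N^2$ is constant, a small $c$ makes $K\sqrt B/N\le\eta/(4T)$ in Lemma 3. The policy then selects a hit at some step with probability at most $T/q+\eta/4\le\eta/2$. Lemma 6 gives (ii). □

## C SPECTRAL GAP (FORMAL VERSION OF THEOREM 2)

### C.1 The quotient graph

Fix an even $q\ge\max(8,4/\eta)$. Let $N\to\infty$ through odd integers, and put $m=qN$. The graph $\Gamma_x$ has two sides, each a clique on $[N]\times\mathbb Z_q$. Left vertex $(i,a)$ is adjacent to right vertex $(j,a')$ exactly when $a'-a=x_{ij}$. Thus $\Gamma_x$ is regular of even degree $\Delta=m-1+N$.

Let $L$ be its Laplacian, and let $W$ be the adjacency matrix of the edges between the sides. For vertices $u\ne v$, put $y=\mathbf 1_u-\mathbf 1_v$, and let $\sigma_{uv}(\omega)$ be the second eigenvalue of $L+\omega yy^\top$. Set
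$$\sigma_0=2N+1-\frac1q-\frac2{qm}.$$

**Lemma 7 (Merging two vertices).** *Let $N$ be large and $\omega\ge15m^2$. For every $x$, if $u,v$ are on the same side then $\sigma_{uv}(\omega)=2N$. Otherwise*
$$\Big|\sigma_{uv}(\omega)-\sigma_0-\frac{W_{uv}}m\Big|\le\frac1{10m}.$$

*Proof.* Let $\phi$ equal $\pm(2m)^{-1/2}$ according to the side. Then $L\phi=2N\phi$. Obtain $W_0$ from $W$ by subtracting $1/q$ from every entry between the sides. It annihilates $\mathbf 1$ and $\phi$ and agrees with $W$ on their orthogonal complement, so $\|W_0\|\le N$. On that complement, $L=m+N-W_0\succeq m$. If $u,v$ are on the same side, then $y\perp\phi$, which gives the first claim.

Otherwise $y=\pm\sqrt{2/m}\,\phi+y_0$ with $y_0\perp\mathbf 1,\phi$. Direct calculation gives
$$\|y_0\|^2=2-\tfrac2m,\qquad y_0^\top W_0y_0=-2\big(W_{uv}-\tfrac1q\big),\qquad\|W_0y_0\|^2=2N\big(1-\tfrac1q\big).$$
In particular, $|y_0^\top W_0^ry_0|\le2N^{r-1}$ for $r\ge3$.

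For bounded $z$, put $\sigma=2N+1-1/q+z/m$ and $\alpha=m+N-\sigma$. Then $(q-2)N\le\alpha\le m$. By the matrix determinant lemma, $\sigma$ is an eigenvalue of $L+\omega yy^\top$ exactly when
$$\Psi(z):=\frac1\omega-\frac2{m-N+z}+\sum_{r\ge0}\frac{y_0^\top W_0^ry_0}{\alpha^{r+1}}=0.$$
Multiply by $\alpha^2/2$ and use $\alpha=m-N-(1-1/q)+o(1)$. The contributions are as follows.

* The second term and the term $r=0$ together give $z+o(1)$.
* The terms $r=1,2$ give $-W_{uv}+2/q+o(1)$.
* The terms $r\ge3$ give at most $N^2/(\alpha(\alpha-N))\le1/30$ in absolute value.
* The term $1/\omega$ gives at most $1/30$.

So $\Psi$ changes sign between $z=W_{uv}-2/q-1/10$ and $z=W_{uv}-2/q+1/10$. Its root gives an eigenvalue in $(0,m)$. The first eigenvalue is 0 and the third is at least $m$, so this is the second. □

### C.2 Passing to degree d

**Construction (lifted gadget).** Let $A$ be a large integer constant. Put $\ell=Am^2$ and $M=2Am\ell$. Replace each vertex of $\Gamma_x$ by a copy of one fixed block with $M$ vertices and $\Delta$ ports. Replace each edge by a wire of length $\ell$. Names and edge numbers within blocks do not depend on $x$. This assembly $G_x$ has $n=\Theta(N^4)$ vertices, and inner vertices form an $O(1/A)$ fraction of them.

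Call a block edge *ordinary* if it is at distance at least $D$ from all ports of its block. Call a candidate ordinary if it consists of ordinary edges in two different blocks. A uniform candidate is ordinary with probability $1-O(1/A)-o(1)$. An ordinary swap is valid, and it yields an assembly with two additional single links.

Let $X_i$ consist of the darts of ordinary edges in the left blocks $(i,\cdot)$. Define $Y_j$ likewise on the right. For darts in blocks $(i,a)$ and $(j,a')$, put $\chi=a'-a$. The hits are exactly the ordinary candidates whose blocks $u,v$ have $W_{uv}=1$.

In the next two lemmas, implicit constants depend only on $d$. Put $\bar\tau=1/(24(d+1)\ell^2)$.

**Lemma 8 (Eliminating a wire).** *For $0\le\tau\le\bar\tau$, the minimum of $\mathcal E(f)-\tau\sum_{v\text{ inner}}f_v^2$ on a wire with end values $p,p'$ equals*
$$\kappa(p-p')^2-\nu(p^2+p'^2).$$
*Here $1/(8\ell)\le\kappa\le2/\ell$ and $0\le\nu\le1/(12\ell)$. Both are $O(\ell)$-Lipschitz in $\tau$, and $\nu(0)=0$.*

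*Proof.* Each inner vertex is within $3\ell$ steps of the first end, so $f_v^2\le2p^2+6\ell\,\mathcal E(f)$. For $\tau\le2\bar\tau$, the form is therefore at least $\mathcal E(f)/2-p^2/(6\ell)$. It follows that the minimizer is unique and linear in $(p,p')$. The minimum is a quadratic form that is symmetric under reversal of the wire, so it has the stated shape.

End values $(1,1)$ give $-1/(6\ell)\le-2\nu\le0$ and $\nu(0)=0$. End values $(0,1)$ give
$$\frac1{2(3\ell+1)}\le\kappa-\nu\le\frac1{\ell+1}.$$
The lower bound uses a path of length $3\ell+1$ between the ends. The upper bound uses a function that is constant on beads and has equal increments along links.

Both minima are concave and nonincreasing in $\tau$, and both are $O(1/\ell)$ in absolute value on $[0,2\bar\tau]$. Hence they are $O(\ell)$-Lipschitz on $[0,\bar\tau]$. □

Define $\psi(\tau)=(\tau M+\nu\Delta)/\kappa$. By Lemma 8 and $\Delta\ell\le M$, the function $\psi$ is $O(M\ell)$-Lipschitz, with $\psi(0)=0$ and $\psi(\tau)\ge\tau M\ell/2$. For large $A$ this gives $\psi(\bar\tau)\ge3N$.

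**Lemma 9 (Transfer).** *There is $C_1=C_1(d)$ such that, for every ordinary swap $s$ between blocks $u,v$ and every $\tau\in[0,\bar\tau]$:*

*(a) if $\psi(\tau)>\sigma_{uv}(2/\kappa)$, then $\mu(G_x\circ s)<\tau$;*

*(b) if $\psi(\tau)+C_1\Delta/\ell\le\sigma_{uv}(\gamma\ell/24)$, then $\mu(G_x\circ s)\ge\tau$.*

*Moreover, $\mu(G_x)<\tau$ whenever $\psi(\tau)>2N$.*

*Proof.* Let $Q(f)=\mathcal E(f)-\tau\|f\|^2$ on $G_x\circ s$. Let $F$ be the vector of block means of $f$, and let $f^\circ$ be the deviation from those means on block vertices. Minimize over inner vertices using Lemma 8. If $f^\circ=0$, the minimum is
$$\kappa\big[F^\top(L+\tfrac2\kappa yy^\top)F-\psi(\tau)\|F\|^2\big].$$
Under the hypothesis of (a), $Q$ is thus negative definite on a two-dimensional space, and the min–max principle applies. Omitting the two new links proves the last assertion.

For (b), the blocks contribute at least $(\gamma-\tau)\|f^\circ\|^2-\tau M\|F\|^2$, and $\tau\le\gamma/2$. Each original port lies on exactly one wire. So including $f^\circ$ changes the sum of the wire forms by at most
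$$O(1/\ell)\big(\sqrt\Delta\,\|F\|\|f^\circ\|+\|f^\circ\|^2\big)\le\tfrac\gamma4\|f^\circ\|^2+O(\Delta/\ell^2)\|F\|^2.$$
For a new link $aa'$, we have $(F_u-F_v)^2\le3(f_a-f_{a'})^2+3\|f^\circ\|^2$. Its energy and the remaining $\frac\gamma4\|f^\circ\|^2$ therefore sum to at least $\frac\gamma{12}(F_u-F_v)^2$. With the bounds on $\kappa$, this gives
$$Q(f)\ge\kappa\big[F^\top(L+\tfrac{\gamma\ell}{24}yy^\top)F-(\psi(\tau)+C_1\Delta/\ell)\|F\|^2\big].$$
Under the hypothesis of (b), $Q\ge0$ on the codimension-one space where $F$ sums to zero. The min–max principle finishes the proof. □

**Theorem 5 (Formal version of Theorem 2).** *Fix $d\ge3$ and $\eta\in(0,1)$. For every sufficiently large $K$ there is $c>0$ with the following property. For infinitely many $n$, there are $\lambda^\star>0$ and a distribution on connected $d$-regular $n$-vertex graphs $G$, all with $\lambda_2(G)<\lambda^\star$, such that:*

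*(i) with probability at least $1-\eta$, the pool contains a swap $s$ with $\lambda_2(G\circ s)\ge(1+c/\sqrt n)\lambda^\star$;*

*(ii) every $(cn^{1/4},c\sqrt n)$-amortized policy reaches $\lambda_2\ge\lambda^\star$ in one step with probability at most $\eta$.*

*Proof.* Let $K\ge4q\ln(1/\eta)$. Choose $A$ so large that $\gamma\ell/24\ge15m^2$, that $C_1\Delta/\ell\le1/(10m)$, and that all $K$ candidates are ordinary with probability at least $1-\eta/4$. Then also $2/\kappa\ge\ell\ge15m^2$.

Let $\tau_-<\tau_+$ be the least solutions of
$$\psi(\tau_-)=\sigma_0+\frac1{4m},\qquad\psi(\tau_+)=\sigma_0+\frac3{4m}.$$
They do not depend on $x$. The bounds on $\psi$ give $\tau_+-\tau_-=\Omega(1/(mM\ell))$ and $\tau_-\le6N/(M\ell)$. Hence $\tau_+/\tau_-\ge1+\Omega(n^{-1/2})$. Set $\lambda^\star=\tau_-/d$.

By Lemmas 7 and 9, every hit gives $\mu\ge\tau_+$. Every other ordinary swap gives $\mu<\tau_-$, and $\mu(G_x)<\tau_-$ as well.

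For every $x$, a candidate is typed with probability at least $1/4$, and a fraction $1/q$ of the typed candidates are hits. The choice of $K$ proves (i). For (ii), $n=\Theta(N^4)$ lets us choose $c$ so that $K\sqrt B/N\le\eta/4$. By Lemma 3, the policy succeeds with probability at most $1/q+\eta/4+\eta/4<\eta$. □

## D THE SHARP LOCAL SEPARATION (FORMAL VERSION OF THEOREM 3)

Following Anonymous (2027), the *marked $\rho$-ball* of a swap is the subgraph induced within distance $\rho$ of its four endpoints, with their roles recorded.

**Lemma 10 (Largest possible effect).** *Let $G,G'$ be connected graphs on the same $n\ge2$ vertices, and suppose that at most four edges of $G'$ are not in $G$. Then $\mu(G')\le C\sqrt n\,\mu(G)$ for an absolute constant $C$.*

*Proof.* Take an eigenvector $\phi$ for $\mu(G)$ whose positive part $f$ has support of size at most $n/2$ and maximum 1. Edge by edge, $(f_u-f_v)^2\le(f_u-f_v)(\phi_u-\phi_v)$. Therefore
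$$\epsilon:=\mathcal E_G(f)\le\mu(G)\|f\|^2\le n\mu(G).$$
By Cauchy–Schwarz, centering a function supported on at most $n/2$ vertices retains at least half of its squared norm. So every nonzero such function $f'$ satisfies $\mu(G')\le2\mathcal E_{G'}(f')/\|f'\|^2$.

Put $\delta=1/27$. Taking $f'=f$ gives $\mu(G')\le2(1+4/\epsilon)\mu(G)$. This suffices if $\epsilon\ge\delta^2/(2\sqrt n)$, so assume otherwise.

The new edges have at most eight endpoints. Hence some open interval $(p,p+3\delta)\subseteq[0,1]$ contains none of their $f$-values. Let $f'_v$ be the distance from $f_v$ to the complement of this interval. Then $f'$ vanishes at those endpoints and outside the support of $f$, and $\mathcal E_{G'}(f')\le\epsilon$.

Take a path in $G$ from a zero of $f$ to a maximum. It contains a subpath from $\{f\le p+\delta\}$ to $\{f\ge p+2\delta\}$ whose $r$ interior vertices all have $f'\ge\delta$. Cauchy–Schwarz gives $r+1\ge\delta^2/\epsilon>2$, so $r\ge\delta^2/(2\epsilon)$. Thus
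$$\mu(G')\le\frac{2\epsilon}{r\delta^2}\le\frac{4\epsilon^2}{\delta^4}\le\frac{4\epsilon n}{\delta^4}\mu(G)\le\frac{2\sqrt n}{\delta^2}\mu(G).\qquad\square$$

**Construction (stretched bridges).** Take $H$ on $M$ vertices. Choose edges $e_1=uv$, $e_2=pr$, $e_3$ and $e_4$ at pairwise distance at least $\max(D,2\rho+4)$, whose $(\rho+1)$-balls induce trees. Delete $e_1$ and $e_2$ from two copies $H_1,H_2$ of $H$. Join $u_1$ to $u_2$ and $v_1$ to $v_2$ by wires of length $\ell=\lceil\sqrt M\rceil$. Add the links $p_1r_2$ and $p_2r_1$. The resulting graph $G$ has $n=2M+2(d+1)\ell$ vertices.

Let $s_1=((p_1,r_2),(p_2,r_1))$, which restores both copies of $e_2$. Let $s_2$ swap $e_3$ and $e_4$ in $H_1$. Both swaps are valid, and both results are assemblies.

**Theorem 6 (Formal version of Theorem 3).** *For every $d\ge3$ and $\rho$, and all large even $M$:*

*(i) $s_1$ and $s_2$ have isomorphic marked $\rho$-balls;*

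*(ii) $h(G)=h(G\circ s_2)=8/(dn)$ and $h(G\circ s_1)=4/(dn)$;*

*(iii) $\lambda_2(G)$ and $\lambda_2(G\circ s_2)$ are $\Theta(n^{-1})$, while $\lambda_2(G\circ s_1)=\Theta(n^{-3/2})$, with constants depending only on $d$.*

*For any two valid swaps of any regular $n$-vertex graph, the ratio of the resulting values of $\lambda_2$ is $O(\sqrt n)$.*

*Proof.* (i) Each ball has two components. Each component is a marked edge with a complete $(d-1)$-ary tree of depth $\rho$ attached at each end.

(ii) If $\hat S$ separates the two blocks, Lemma 2 gives $|\partial S|\ge4$ in $G$ and $G\circ s_2$, and $|\partial S|\ge2$ in $G\circ s_1$. One block together with the inner vertices of one long wire is a bisection that attains these values. Otherwise, after complementing, $\hat S$ contains only inner vertices. Then $|S|\le2(d+1)\ell+3|\partial S|/\beta$, so $|\partial S|/|S|=\Omega(n^{-1/2})$. Such a set is not a minimizer.

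(iii) In $G$ or $G\circ s_2$, let $f$ have energy $\epsilon$ and block means $F_1,F_2$. The squared deviations from the block means sum to at most $\epsilon/\gamma$. A single link joins the blocks, so $(F_1-F_2)^2=O(\epsilon)$. Every inner vertex $a$ then has $(f_a-F_1)^2=O(\ell\epsilon)$. Hence
$$\sum_{a\in V}(f_a-F_1)^2=O((M+\ell^2)\epsilon)=O(n\epsilon),$$
which gives $\mu=\Omega(1/n)$. The $\pm1$ function of the bisection in (ii) gives $\mu=O(1/n)$.

In $G\circ s_1$, take $f=\pm1$ on the two blocks, constant on beads, with equal increments along links. It has mean zero, energy $8/(\ell+1)$ and squared norm at least $2M$. So $\mu=O(n^{-3/2})$. Lemma 10 gives the matching lower bound. It also gives the last assertion, because the result of one swap has at most four edges absent from the result of another. □

**Scope.** On the pair $\{s_1,s_2\}$, every radius-$\rho$ scorer with symmetric tie-breaking enters the band $\lambda_2\le n^{-5/4}$ with probability $1/2$, whereas greedy always does. This is the strict $\lambda_2$ separation left open by Anonymous (2027). We prove it for the stretched gadget and make no claim about the exact ratio in their original one.
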